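\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newcommand{\Lrn}{\mathsf{Lrn}}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\FPM}{\mathsf{FPM}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\risk}{\eps^{\Adv}_n}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{On the Quadratic Price of Proper Learning\\
Under Targeted Data Poisoning with a Known Marginal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an adversary who knows the test point may replace an $\eta$
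fraction of a learner's training sample. Hanneke, Karbasi, Mahmoody, Mehalel
and Moran (2022) showed that the optimal error for a class of VC dimension $d$
is $\Theta(d\eta)$ in the realizable setting, and that a deterministic improper
learner attains it. They also gave proper learners for classes with a finite
projection number. We ask how far their guarantee extends to deterministic
\emph{proper} learners when the marginal distribution of the instances is
known, and we show that the worst-case error is $\widetilde\Theta(d^2\eta)$.
The upper bound holds for every class, whatever its projection number. The lower
bound holds already for the task of selecting one of $2^d$ Boolean features. It
rests on a new fact about rounding: any rounding of a fine grid in $\R^r$ with
moderate displacement and short lists sends some ball of constant radius to
$\widetilde\Omega(r)$ points that are pairwise $\widetilde\Omega(r)$ apart. We
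also show that about $\log d$ public random bits are necessary and sufficient to
remove the extra factor of $d$. Finally, we construct a class of VC dimension at
most two, and a fixed marginal, for which deterministic proper learners cannot
achieve error $O(\eta)$ with any constant.
\end{abstract}

\section{Introduction}

A learning algorithm is often required to return a model of a prescribed form.
A hospital may want a single diagnostic test out of a long list of candidates,
and a lender may have to justify its decisions by one approved scoring rule.
Such a learner is called \emph{proper}: its output lies in the hypothesis class
$\cH$ that it is learning. In classical binary classification this requirement
is cheap, since empirical risk minimization is proper and loses at most a
logarithmic factor. This paper studies its cost when part of the training set
comes from someone who wants one particular prediction to be wrong.

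\textbf{Learning under instance-targeted poisoning.}
A sample $S$ of size $n$ and a test example $(x,y)$ are drawn from a
distribution $D$. An adversary sees both, replaces up to $\eta n$ examples of
$S$, and wins if the model trained on the altered sample mislabels $x$.
\citet{HKMMM} proved that for realizable $D$ the optimal error is
$\Theta(d\eta)$, where $d$ is the VC dimension of $\cH$. Their optimal learner
is deterministic, so it needs no trusted source of randomness, but it outputs a
majority vote. They make it proper by projecting the vote back to $\cH$, at a
cost that is quadratic in the \emph{projection number} of the class. For
halfspaces this gives $O(d^3\eta)$. In general the projection number can be
exponential in $d$, or infinite, and they leave the characterization of proper
robust learning as an open direction.

\subsection{Our Results}

We study deterministic proper learners that know the marginal distribution $\mu$
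of the instances, as in the model of \citet{BI}, so that only the labels have to
be learned. This assumption favors the learner, and our lower bounds hold
without it as well. It does not improve the worst-case rate of improper
learners, because the $\Omega(d\eta)$ bound of \cite{HKMMM} is proved with a
single marginal.

\textbf{A quadratic lower bound.}
Our main result concerns the $2^d$ dictator functions $x\mapsto x_i$, a class of
VC dimension $d$. We construct a marginal under which every deterministic proper
learner has error $\Omega(\min\{d^2\eta/\log^5 d,\,1\})$ on all sufficiently
large samples. In particular, at a budget $\eta=\widetilde O(1/d^2)$ these
learners have constant error, while an improper learner has error
$\widetilde O(1/d)$.

\textbf{A matching upper bound for every class.}
For every class and every marginal, some deterministic proper learner has error
$O(d^2\eta\log^2(1/\eta))$. The projection number does not appear. For finite
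classes the error is also $O(\eta\log^2|\cH|)$, and by our lower bound this is
optimal up to a power of $\log\log|\cH|$.

\textbf{The role of randomness.}
If the learner may draw one of $R$ seeds in full view of the adversary, the
worst-case rate becomes $\widetilde\Theta(d\eta+d^2\eta/R)$. Thus the extra
factor of $d$ arises only when properness and determinism are required together.

\textbf{Dependence on the budget.}
The proper learners of \cite{HKMMM} have error linear in $\eta$. We show that
this does not extend to all VC classes, even with a known marginal. There is a
class of VC dimension at most two for which the ratio of the optimal error to
$\eta$ is unbounded.

\subsection{Relation to Rounding and Replicability}

On large samples, a deterministic proper learner behaves like a \emph{rounding
map} $\cH\to\cH$ that sends each target to an output. The adversary can make the
sample look as if it came from any nearby target. The learner therefore pays for
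the \emph{union} of the error regions of all outputs on a small ball around the
true target.

The number of outputs on a small ball is studied in list replicability
\cite{CMY,DPVV} and in the theory of secluded partitions \cite{VDPRV}. Two
obstructions are known for partitions of $\R^r$ into cells of bounded diameter.
By the Lebesgue covering theorem, some small ball meets $r+1$ cells. By a volume
argument of \citet{VDPRV}, if every unit ball meets only polynomially many
cells, then some cell has diameter $\Omega(r/\log r)$. These bounds cannot
simply be multiplied: the cells that meet at a point may have outputs that are
close together, and then their error regions overlap. Our main lemma
(Lemma~\ref{lem:round}) finds a single ball whose outputs are both numerous and
pairwise far apart.

\subsection{Related Work}

\citet{GKM} formalized PAC learning under instance-targeted poisoning, building
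on the partition-and-vote defense of \citet{LF}. The closest work to ours is
\cite{HKMMM}. Its proper learner uses the projection number of \citet{BHMZ}, and
its realizable lower bound does not distinguish proper from improper learners.

Randomized proper learners are better understood. \citet{DF} and \citet{CKMW}
run the exponential mechanism over a cover built from a random subsample, and
the latter obtain the agnostic rate $\widetilde\Theta(\sqrt{d\eta})$. They also
convert private randomness into public randomness, by a transformation that
acts on each test point separately and need not preserve properness.
Separations between proper and improper learning are known for test-time
attacks \cite{MHS} and for the optimal error under non-targeted noise
\cite{Blanc}.

We use several known ideas. Our learner perturbs the losses by exponential
variables, as in \cite{KV}. Its analysis uses the bound on near-ties from
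low-diameter graph decompositions \cite{MPX,MPVX}, and it fixes the random
choices in the manner of \citet{Newman}. In the lower bounds, the use of
concentration of measure against deterministic learners follows
\cite{MDM,HKMMM}. The hash functions are those of \citet{DIIM}, and raising a
partition of unity to a logarithmic power is a device from Lipschitz extension
\cite{JLS}. The example of VC dimension two adapts the coloring argument behind
lower bounds for distributed symmetry breaking \cite{HE,Linial}.

\section{Preliminaries}

\textbf{Notation.}
Let $\cH\subseteq\{0,1\}^{\cX}$ be a hypothesis class. We write $L_D(h)$ for the
error of $h$ under a distribution $D$ on $\cX\times\{0,1\}$, and $L_S(h)$ for
the fraction of a sample $S$ that $h$ mislabels. We call $D$ \emph{realizable}
if $\inf_{h\in\cH}L_D(h)=0$. Given a marginal $\mu$ on $\cX$, let $D_h$ be the
law of $(x,h(x))$ for $x\sim\mu$, and let
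\[
\rho(h,h')=\mu\{x: h(x)\neq h'(x)\}.
\]
A deterministic proper learner is a map from samples to $\cH$. It may depend on
$\mu$ and on $\eta$. The symbol $\log$ denotes the base-two logarithm, and
$\|\cdot\|$ is the Euclidean norm. Tildes hide factors polylogarithmic in $d$
and $1/\eta$.

\begin{definition}[Adversarial risk \cite{HKMMM}]
For a sample $S$ of size $n$, let $B_\eta(S)$ consist of the samples of size $n$
that differ from $S$ in at most $\eta n$ positions. The adversarial risk of a
deterministic learner is
\[
\risk(\Lrn\mid D,\eta)=\Pr_{S\sim D^n,\ (x,y)\sim D}
\bigl[\exists S'\in B_\eta(S):\ \Lrn(S')(x)\neq y\bigr].
\]
\end{definition}

\textbf{Randomness.}
A proper learner \emph{with $R$ public seeds} is a probability distribution over
at most $R$ deterministic proper learners. Its adversarial risk is the expected
adversarial risk of the learner that is drawn. In other words, $D$ is fixed
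before the seed is drawn, and the attack is chosen afterwards.

\textbf{Dictators.}
Let $\cH_d=\{x\mapsto x_i: i\in[2^d]\}$ on the domain $\{0,1\}^{2^d}$. This
class has VC dimension $d$. Its projection number is $2^d$ for $d\ge2$, so the
bound of \cite{HKMMM} for learning it properly is exponential in $d$.

\section{Dependence on the Dimension}

The next two theorems determine the worst-case risk of deterministic proper
learners up to logarithmic factors.

\begin{theorem}[Known marginal -- positive result]\label{thm:pos}
There is a constant $c_1$ such that for every class $\cH$ of VC dimension
$d\geq1$, every marginal $\mu$ and every $\eta\in(0,1/2]$, some deterministic
proper learner satisfies
\[
\risk(\Lrn\mid D,\eta)\leq c_1\,\eta\cdot\min\{d\log(1/\eta),\ \log|\cH|\}^2
\]
for all realizable $D$ with marginal $\mu$ and all $n\geq1/\eta$.
\end{theorem}

The proof is in Appendix~\ref{app:pos}, and the learner is shown in
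Figure~\ref{fig:fpm}. It minimizes the empirical error over a cover of size $N$,
after giving each hypothesis a fixed bonus. The adversary can only choose among
hypotheses whose scores are nearly tied with the best one. We show that the
bonuses can be fixed so that, for every target, there are $O(\log N)$ such
hypotheses on average, and they have error $O(\eta\log N)$.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\begin{center}$\FPM$: \textsc{Fixed Perturbation Minimizer}\end{center}
\textbf{Parameters:} A budget $\eta$, a finite set $\cN\subseteq\cH$, and a
bonus function $g:\cN\to[0,\infty)$.\\
\textbf{Input:} A sample $S$.\\
\textbf{Output:} A hypothesis in $\cH$.
\begin{enumerate}
\item Give each $h\in\cN$ the score $L_S(h)-4\eta\, g(h)$.
\item Return a hypothesis of least score, breaking ties in a fixed order.
\end{enumerate}
\end{minipage}}
\caption{The learner of Theorem~\ref{thm:pos}. The parameters $\cN$ and $g$ are
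chosen in advance, as functions of $\cH$, $\mu$, $\eta$ and the sample size.}
\label{fig:fpm}
\end{figure}

Our main theorem shows that no learner avoids the product of these two factors.

\begin{theorem}[Known marginal -- impossibility result]\label{thm:neg}
There are constants $c_2>0$ and $d_0$ such that for every $d\geq d_0$ and
$\eta\in(0,1)$ there is a marginal $\mu$ with the following property. For every
deterministic proper learner for $\cH_d$ and every $n\geq 8d/\eta^2$, some
$h\in\cH_d$ satisfies
\[
\risk(\Lrn\mid D_h,\eta)\geq
\min\Bigl\{\frac{c_2\,d^2\eta}{\log^5d},\ \frac1{36}\Bigr\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:neg}. For dictators, Theorem~\ref{thm:pos}
gives $O(d^2\eta)$, so the two bounds differ by $O(\log^5 d)$ uniformly in
$\eta$.

\subsection{A Rounding Lemma}

For an integer $r$, define a grid, its neighborhoods and a scale by
\begin{equation}\label{eq:grid}
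V=[0,8r^2]^r\cap\tfrac1r\mathbb{Z}^r,\qquad
U(v)=\{u\in V:\|u-v\|\leq2\},\qquad
t=\Bigl\lfloor\frac{r}{100\ln r}\Bigr\rfloor.
\end{equation}

\begin{lemma}[Many distant outputs]\label{lem:round}
Let $r$ be sufficiently large. For every map $f:V\to V$ there is a point
$v\in V$ at which at least one of the following holds:
\begin{enumerate}
\item[(a)] $\|f(v)-v\|\geq r^2$;
\item[(b)] $f(U(v))$ contains at least $r^2$ points;
\item[(c)] $f(U(v))$ contains $t$ points whose pairwise distances are at
least $t$.
\end{enumerate}
\end{lemma}

To prove the lemma, we smooth $f$ into a Lipschitz map $F$. If (a) never holds,
then $F$ covers a large cube, so its Jacobian determinant is at least $2^{-r}$
in absolute value on average. If (b) and (c) never hold either, then the
derivative of $F$ is a matrix of low rank plus a matrix of small nuclear norm,
and its determinant is too small.

To deduce Theorem~\ref{thm:neg}, we index the features by $V$, with
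$r\approx d/\log d$. The marginal is a mixture with one component for each
alternative. Neighboring targets are within the adversary's reach of each other,
while each of (a), (b) and (c) costs the learner $\widetilde\Omega(r^2\eta)$.

\subsection{A Few Public Random Bits}

Both bounds extend to learners with a bounded number of seeds.

\begin{theorem}[Seeds versus risk]\label{thm:seeds}
Let $R\geq1$ be an integer.
\begin{enumerate}
\item In the setting of Theorem~\ref{thm:pos}, put
$q=\min\{d\log(1/\eta),\log|\cH|\}$. Some proper learner with $R$ public seeds
has adversarial risk $O(\eta q+\eta q^2/R)$.
\item Let $d$ be sufficiently large and $\eta\leq1/d^2$. There is a marginal
under which, for every $n\geq8d/\eta^2$, every proper learner for $\cH_d$ with
$R$ public seeds has adversarial risk
$\Omega\bigl(\eta d+\eta d^2/(R\log^5d)\bigr)$ on some $D_h$.
\end{enumerate}
\end{theorem}

For dictators, then, $\log d$ public random bits suffice for the optimal rate
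$O(d\eta)$, and $\log d-O(\log\log d)$ bits are necessary. The two parts are
proved in Appendices~\ref{app:pos} and~\ref{app:neg}.

\section{Dependence on the Budget}

For infinite classes, the bound of Theorem~\ref{thm:pos} is slightly superlinear
in $\eta$. Some loss of this kind is necessary, even if the constant may depend
on both the class and the marginal.

\begin{theorem}[Impossibility of a linear rate]\label{thm:lin}
There are a class $\cH$ of VC dimension at most two and a marginal $\mu$ with
the following property. For every $K$ there are $\eta\in(0,1)$ and $n_0$ such
that for every deterministic proper learner and every $n\geq n_0$, some
$h\in\cH$ satisfies
\[
\risk(\Lrn\mid D_h,\eta)\geq K\eta .
\]
\end{theorem}

The hypotheses are directed paths of a fixed length in a graph of large girth
and large chromatic number, and each path carries a private tag. The adversary
can slide the target path a few steps forward. The learner pays for the tag of
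every path that it can be made to output, so it needs an output that rarely
changes under sliding. Such a rule would yield a coloring of the graph with too
few colors. The proof is in Appendix~\ref{app:lin}.

\section{Conclusion and Open Questions}

With a known marginal, every VC class has a deterministic proper learner that
resists targeted poisoning. In the worst case it loses a factor of $d$ to the
best improper learner, up to logarithms, and its error need not be linear in the
budget. We leave the following questions open.

\begin{itemize}
\item \textbf{Halfspaces.} With a known marginal, Theorem~\ref{thm:pos} gives
$\widetilde O(d^2\eta)$ for halfspaces. Our lower bound does not apply to them,
so we do not settle the question of \cite{HKMMM} about their exact dependence
on $d$.
\item \textbf{The exact dependence on the budget.} For a fixed $d\geq2$, the
worst-case ratio of the risk to $\eta$ is unbounded and is
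$O(\log^2(1/\eta))$. How fast does it grow?
\item \textbf{Small samples.} Theorem~\ref{thm:neg} assumes $n\geq8d/\eta^2$.
When $n$ is close to $1/\eta$, can a deterministic learner do better by
extracting a seed from the poisoned sample?
\end{itemize}

\newpage
\appendix
\section*{Supplementary Material}

\section{Proof of Theorem~\ref{thm:pos} (Known Marginal -- Positive Result)}
\label{app:pos}

\begin{theorem*}[Restatement of Theorem~\ref{thm:pos}]
For every class $\cH$ of VC dimension $d\geq1$, every $\mu$ and every
$\eta\in(0,1/2]$, some deterministic proper learner has adversarial risk at most
$c_1\eta\min\{d\log(1/\eta),\log|\cH|\}^2$ for all realizable $D$ with marginal
$\mu$ and all $n\geq1/\eta$.
\end{theorem*}

We begin with the bound on near-ties of \cite{MPX,MPVX}, and include its short
proof.

\begin{lemma}[Near-ties]\label{lem:ties}
Let $a_1,\dots,a_N\in\R$, let $g_1,\dots,g_N$ be independent exponential
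variables of mean one, and put $X_i=g_i-a_i$. Let $M$ be the number of indices
$i$ with $X_i\geq\max_jX_j-1$. Then $\E[(5/4)^M]\leq8$.
\end{lemma}

\begin{proof}
Fix $0\leq j<N$. Condition on the set of indices of the $j$ largest values, and
on all the remaining values. Let $\tau$ be the largest of the remaining values.
The top $j$ variables are now independent, each conditioned to exceed $\tau$. By
memorylessness, each is at most $\tau+1$ with probability at most
$1-1/e\leq2/3$. The event $M\geq j+1$ requires this of all of them. Hence
$\Pr[M\geq j+1]\leq(2/3)^j$, and
$\E[(5/4)^M]\leq\sum_{j\geq0}(5/4)^{j+1}(2/3)^j=7.5$.
\end{proof}

Call $\cN\subseteq\cH$ a \emph{$\delta$-cover} if every $h\in\cH$ has some
$f\in\cN$ with $\rho(h,f)\leq\delta$. We write $\FPM_g$ for the learner of
Figure~\ref{fig:fpm} with bonus function $g$.

\begin{lemma}[General performance of $\FPM$]\label{lem:fpm}
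Let $\cN$ be an $\eta^2$-cover of size $N\geq2$, and put $\ell=\ln(2N)$. Let
$1\leq R\leq N$ and $n\geq1/\eta$. There are bonus functions $g_1,\dots,g_R$
such that every realizable $D$ with marginal $\mu$ satisfies
\[
\frac1R\sum_{i=1}^R\risk(\FPM_{g_i}\mid D,\eta)\leq270\,\eta\ell\,(1+\ell/R).
\]
\end{lemma}

\begin{proof}
Note that $\ell\geq1$. For a sample $T$, let $\Lambda_g(T)$ be the set of
$h\in\cN$ whose score $L_T(h)-4\eta g(h)$ is within $4\eta$ of the least score.
For $f\in\cN$, put $m_f(g)=\E_{T\sim D_f^n}|\Lambda_g(T)|$.

\textbf{Choosing the bonuses.}
Draw all the values $g_i(h)$ as independent exponential variables of mean one.
For a fixed $T$, Lemma~\ref{lem:ties} with $a_h=L_T(h)/(4\eta)$ gives
$\E_g[(5/4)^{|\Lambda_g(T)|}]\leq8$. By Jensen's inequality,
$\E_g[(5/4)^{m_f(g)}]\leq8$. By independence and Markov's inequality, for each
$f\in\cN$,
\[
\Pr\Bigl[(5/4)^{\sum_i m_f(g_i)}>4N\cdot8^R\Bigr]\leq\frac1{4N}.
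\]
Also, some $g_i(h)$ exceeds $2\ell$ with probability at most
$NRe^{-2\ell}\leq1/4$. We may therefore fix bonuses that are all at most $2\ell$
and satisfy
\begin{equation}\label{eq:lists}
\frac1R\sum_{i=1}^Rm_f(g_i)\leq\frac{R\ln8+\ln(4N)}{R\ln(5/4)}
\leq10+\frac{10\ell}{R}\qquad\text{for all }f\in\cN.
\end{equation}

\textbf{The adversary is confined to the list.}
Let $D$ be realizable with marginal $\mu$. Some $h^\star\in\cH$ has
$L_D(h^\star)\leq\eta^2$, so some $f\in\cN$ has $L_D(f)\leq2\eta^2$. Draw
$S\sim D^n$ and let $T$ be $S$ relabeled by $f$. Then $T\sim D_f^n$. By Markov's
inequality, $L_S(f)\leq\eta$ except with probability $2\eta$.

Let $g$ be one of the $g_i$, and suppose that $L_S(f)\leq\eta$. Every
$S'\in B_\eta(S)$ differs from $T$ in at most $2\eta n$ positions, so each score
on $S'$ is within $2\eta$ of the corresponding score on $T$. Hence
$\FPM_g(S')\in\Lambda_g(T)$. A mistake on $(x,y)$ then requires that
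$f(x)\neq y$, or that some member of $\Lambda_g(T)$ disagrees with $f$ at $x$.
Therefore
\begin{equation}\label{eq:risk}
\risk(\FPM_g\mid D,\eta)\leq2\eta+2\eta^2+\E_T\sum_{h\in\Lambda_g(T)}\rho(h,f).
\end{equation}

\textbf{Members of the list are accurate.}
Put $\beta=24\eta\ell$. The score of $f$ on $T$ is at most zero, so every
$h\in\Lambda_g(T)$ has $L_T(h)\leq4\eta+8\eta\ell\leq\beta/2$. If
$\rho(h,f)>\beta$, then by the Chernoff bound this happens with probability at
most $e^{-n\rho(h,f)/8}$. The function $p\mapsto pe^{-np/8}$ decreases for
$p\geq8/n$, and $n\beta\geq24\ell$. So the hypotheses with $\rho(h,f)>\beta$
contribute at most $N\beta e^{-3\ell}\leq\beta$ to the expectation in
\eqref{eq:risk}. The others contribute at most $\beta\,m_f(g)$. Averaging over
$i$ and using \eqref{eq:lists}, we obtain the bound
\[
4\eta+24\eta\ell\,(11+10\ell/R)\leq270\,\eta\ell\,(1+\ell/R).\qedhere
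\]
\end{proof}

\begin{theorem}[\citet{Haussler}]\label{thm:haussler}
If $\cH$ has VC dimension $d$, then for every $\mu$ and every $\delta\in(0,1]$
it has a $\delta$-cover of size at most $e(d+1)(2e/\delta)^d$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:pos} and of part 1 of
Theorem~\ref{thm:seeds}]
Take an $\eta^2$-cover from Theorem~\ref{thm:haussler}, adding a hypothesis if
needed so that $N\geq2$. Since also $N\leq|\cH|$, we have $\ell=O(q)$ for
$q=\min\{d\log(1/\eta),\log|\cH|\}$. Lemma~\ref{lem:fpm} with $R=1$ gives
Theorem~\ref{thm:pos}. For general $R$, apply the lemma with $\min\{R,N\}$
seeds, drawn uniformly, and note that $\ell/N\leq1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:neg} (Known Marginal -- Impossibility
Result)}\label{app:neg}

\begin{theorem*}[Restatement of Theorem~\ref{thm:neg}]
For every $d\geq d_0$ and $\eta\in(0,1)$ there is a marginal under which, for
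every $n\geq8d/\eta^2$, every deterministic proper learner for $\cH_d$ has
adversarial risk at least $\min\{c_2d^2\eta/\log^5d,\,1/36\}$ on some $D_h$.
\end{theorem*}

We first pass from learners to rounding maps. We then prove the rounding lemma,
and finally construct the marginal.

\begin{lemma}[From learners to rounding maps]\label{lem:mode}
Let $\cX$ be countable, let $\cX_0\subseteq\cX$ be finite, and suppose that
$\cH$ has $M$ distinct restrictions to $\cX_0$. Let $\Lrn$ be a deterministic
proper learner and let $n\geq8\ln(M)/\eta^2$. For $h\in\cH$, let $A(h)$ be a
most likely value of $\Lrn(S)|_{\cX_0}$ under $S\sim D_h^n$. Then every
$h\in\cH$ satisfies
\[
\risk(\Lrn\mid D_h,\eta)\geq\tfrac12\,\mu\bigl\{x\in\cX_0:\
A(h')(x)\neq h(x)\text{ for some }h'\in\cH\text{ with }
\rho(h,h')\leq\eta/4\bigr\}.
\]
\end{lemma}

\begin{proof}
Fix $h'$ with $\rho(h,h')\leq\eta/4$. Let $E$ be the set of samples of size $n$
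on which the output of $\Lrn$ restricts to $A(h')$, and let $\phi(S)$ be the
Hamming distance from $S$ to $E$. Changing one example changes $\phi$ by at most
one. McDiarmid's inequality \cite{McD} states that such a function of $n$
independent variables satisfies $\Pr[\phi\leq\E\phi-a]\leq e^{-2a^2/n}$ for
$a\geq0$. Taking $a=\E\phi$ under $D_{h'}^n$, where $\Pr[\phi=0]\geq1/M$, gives
\[
\E_{S\sim D_{h'}^n}\phi(S)\leq\sqrt{n\ln(M)/2}\leq\eta n/4.
\]
Labeling the same instances by $h$ and by $h'$ yields samples at expected
distance at most $\eta n/4$. Hence $\E_{S\sim D_h^n}\phi(S)\leq\eta n/2$. By
Markov's inequality, $B_\eta(S)$ meets $E$ with probability at least $1/2$ over
$S\sim D_h^n$. The test point is independent of $S$, so we may apply this to
each $x$ in the displayed set, with a suitable $h'$ for each $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Suppose that (a), (b) and (c) fail at every $v\in V$. Let $Q=[0,8r^2]^r$. Every
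$x\in Q$ has a grid point $v_x\in V$ at distance at most
$\sqrt r/(2r)\leq1/2$.

\textbf{Smoothing.}
For $a\in f(V)$ define the $1$-Lipschitz function
\[
\psi_a(x)=\min\Bigl\{1,\ \max\bigl\{0,\
\tfrac32-\operatorname{dist}(x,f^{-1}(a))\bigr\}\Bigr\}.
\]
Call $a$ \emph{active} at $x$ if $\psi_a(x)>0$. In that case $a=f(u)$ for some
$u\in V$ with $\|u-x\|<3/2$. It follows that
\begin{equation}\label{eq:active}
a\in f(U(v_x))\qquad\text{and}\qquad\|a-x\|\leq r^2+\tfrac32\leq2r^2,
\end{equation}
where the second statement uses the failure of (a). Put $s=\lceil2\ln r\rceil$
and
\[
\Phi(x)=\sum_a\psi_a(x)^s,\qquad
F(x)=\frac1{\Phi(x)}\sum_a\psi_a(x)^s\,a .
\]
Since $\psi_{f(v_x)}(x)=1$, we have $\Phi\geq1$ on $Q$, and so $F$ is Lipschitz
on $Q$. As $F(x)$ is a convex combination of active points,
\eqref{eq:active} gives $\|F(x)-x\|\leq2r^2$.

\textbf{The Jacobian is large on average.}
Let $y\in[2r^2,6r^2]^r$. The continuous map $x\mapsto y+x-F(x)$ sends $Q$ into
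$Q$. By Brouwer's theorem it has a fixed point, and there $F(x)=y$. So $F(Q)$
contains a cube whose side is half that of $Q$. The area formula for Lipschitz
maps \cite{EG} now gives
\begin{equation}\label{eq:area}
\int_Q|\det F'(x)|\,dx\ \geq\ \operatorname{vol}(F(Q))\ \geq\
2^{-r}\operatorname{vol}(Q).
\end{equation}

\textbf{The Jacobian is small almost everywhere.}
By Rademacher's theorem, all the $\psi_a$ are differentiable at almost every
$x\in Q$. Fix such an $x$ in the interior of $Q$. Then
\[
F'(x)=\sum_a\bigl(a-F(x)\bigr)\gamma_a^{\top},\qquad\text{where}\quad
\gamma_a=\frac{s\,\psi_a(x)^{s-1}\,\nabla\psi_a(x)}{\Phi(x)} .
\]
Only active points contribute, since $s\geq2$. There are fewer than $r^2$ of
them, by \eqref{eq:active} and the failure of (b). H\"older's inequality gives
\[
\sum_a\psi_a(x)^{s-1}\leq(r^2)^{1/s}\,\Phi(x)^{1-1/s}\leq e\,\Phi(x),
\qquad\text{and hence}\qquad\sum_a\|\gamma_a\|\leq es .
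\]
Each active $a$ has $\|a-F(x)\|\leq4r^2$. So the operator norm of $F'(x)$ is at
most $4esr^2$, which is at most $r^3$ for large $r$.

Choose a maximal set of active points with pairwise distances at least $t$. It
has fewer than $t$ elements, because (c) fails. By maximality, each active $a$
is within distance $t$ of some element $c(a)$ of this set. Write
$F'(x)=M_1+M_2$, where the sums below range over active points:
\[
M_1=\sum_a\bigl(c(a)-F(x)\bigr)\gamma_a^\top,\qquad
M_2=\sum_a\bigl(a-c(a)\bigr)\gamma_a^\top .
\]
The matrix $M_1$ has rank less than $t$. The nuclear norm of $M_2$, that is, the
sum of its singular values, is at most
$\sum_a\|a-c(a)\|\,\|\gamma_a\|\leq est$. Let $\sigma_1\geq\sigma_2\geq\cdots$
denote singular values. By Weyl's inequality, for $1\leq i\leq r-t$,
\[
\sigma_{t+i}(F'(x))\leq\sigma_{t+1}(M_1)+\sigma_i(M_2)=\sigma_i(M_2).
\]
We bound the first $t$ singular values of $F'(x)$ by $r^3$, and the product of
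the others by the AM--GM inequality:
\[
|\det F'(x)|\leq r^{3t}\Bigl(\frac{est}{r-t}\Bigr)^{r-t}.
\]
For large $r$ we have $s\leq3\ln r$ and $r-t\geq r/2$. By the choice of $t$,
this gives $est/(r-t)\leq6e/100<1/6$ and $r^{3t}\leq e^{0.03r}$. Thus
\[
|\det F'(x)|\leq\bigl(e^{0.03}/\sqrt6\bigr)^r<0.43^r
\]
for almost every $x\in Q$, which contradicts \eqref{eq:area}.
\end{proof}

The next lemma supplies the components of the marginal. It gives a random set
that rarely separates two nearby points, but is likely to split any $m$ distant
ones.

\begin{lemma}[Sparse random sets]\label{lem:sets}
Let $V\subset\R^r$ be finite, let $w>0$, let $m\geq2$ be an integer, and put
$\kappa=\lceil\log(2m)\rceil$. There is a distribution $\nu_{w,m}$ over subsets
$Z\subseteq V$ with the following properties.
\begin{enumerate}
\item For all $u,v\in V$, the probability that $1[u\in Z]\neq1[v\in Z]$ is at
most $\frac2m\min\{1,\kappa\|u-v\|/w\}$.
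\item If $v_1,\dots,v_m\in V$ have pairwise distances at least $w$, then $Z$
contains exactly one of them with probability at least $1/6$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the hash function
$v\mapsto\lfloor\langle\xi,v\rangle/w+\theta\rfloor$, where $\xi$ is a standard
Gaussian vector and $\theta$ is independent and uniform in $[0,1]$. Given $\xi$,
it separates $u$ from $v$ with probability $\min\{1,|G|\}$, where
$G=\langle\xi,u-v\rangle/w$. So it separates them with probability at most
$\E|G|\leq\|u-v\|/w$. If $\|u-v\|\geq w$, then the density of $G$ is at most
$1/\sqrt{2\pi}$, and the two points collide with probability
$\E\max\{0,1-|G|\}\leq1/\sqrt{2\pi}<1/2$.

Partition $V$ into cells according to the values of $\kappa$ independent hash
functions. Mark each cell independently with probability $1/m$, and let $Z$ be
the union of the marked cells.

For the first property, $u$ and $v$ must lie in different cells, and one of
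these two cells must be marked. For the second, each pair $v_i,v_j$ shares a
cell with probability at most $2^{-\kappa}\leq1/(2m)$. So with probability at
least $1/2$, the cell of $v_i$ contains no other $v_j$. Given such a partition,
$v_i$ is the only one of the $m$ points in $Z$ with probability at least
$\frac1m(1-\frac1m)^{m-1}\geq\frac1{em}$. These events are disjoint for
different $i$, so their total probability is at least $1/(2e)>1/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Put $r=\lfloor d/(4\log d)\rfloor$, and define $V$, $U$ and $t$ by
\eqref{eq:grid}. For large $d$, Lemma~\ref{lem:round} applies, $t\geq2$, and
$|V|=(8r^3+1)^r\leq r^{4r}\leq2^d$. Fix a surjection $\pi:[2^d]\to V$. Identify
each $Z\subseteq V$ with the instance whose $i$th coordinate is
$1[\pi(i)\in Z]$. For each $v\in V$, choose a dictator $h_v$ whose index lies in
$\pi^{-1}(v)$, so that $h_v(Z)=1[v\in Z]$.

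\textbf{The marginal.}
Let $\delta_\emptyset$ be the point mass at the empty set, and define
\[
\lambda=\min\Bigl\{\frac{\eta t^2}{40\log r},\ \frac13\Bigr\},\qquad
\mu=\lambda\bigl(\nu_{r^2,\,2}+\nu_{1/r,\,r^2}+\nu_{t,\,t}\bigr)
+(1-3\lambda)\,\delta_\emptyset .
\]
Note that $\lceil\log(2t)\rceil\leq\log r$. By the first part of
Lemma~\ref{lem:sets}, every $u\in U(v)$ satisfies
\begin{equation}\label{eq:near}
\rho(h_u,h_v)\leq\lambda\Bigl(\frac4{r^2}+\frac2{r^2}+\frac{4\log r}{t^2}\Bigr)
\leq\frac{10\lambda\log r}{t^2}\leq\frac\eta4 .
\end{equation}

\textbf{The target.}
Fix a deterministic proper learner and $n\geq8d/\eta^2$. Let $A$ be the map of
Lemma~\ref{lem:mode} with $\cX_0=\cX$. Each $A(h_v)$ is a dictator. If its index
is $i$, put $f(v)=\pi(i)$, so that $A(h_v)(Z)=1[f(v)\in Z]$. Let $v$ be the
point that Lemma~\ref{lem:round} provides for this map $f$. By \eqref{eq:near}
and Lemma~\ref{lem:mode}, the adversarial risk on $D_{h_v}$ is at least
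$\mu(W)/2$, where
\[
W=\bigl\{Z\subseteq V:\ 1[f(u)\in Z]\neq1[v\in Z]\text{ for some }u\in U(v)\bigr\}.
\]
We apply the second part of Lemma~\ref{lem:sets} to each alternative.
\begin{itemize}
\item In case (a), $W$ includes every $Z$ that contains exactly one of $v$ and
$f(v)$. Hence $\nu_{r^2,2}(W)\geq1/6$.
\item In case (b), fix $r^2$ distinct points of $f(U(v))$. Their pairwise
distances are at least $1/r$. If $Z$ contains exactly one of them, then
$1[f(u)\in Z]$ takes both values as $u$ ranges over $U(v)$, and so $Z\in W$.
Hence $\nu_{1/r,r^2}(W)\geq1/6$.
\item In case (c), the same argument applied to the $t$ distant points gives
$\nu_{t,t}(W)\geq1/6$.
\end{itemize}
In each case $\mu(W)\geq\lambda/6$, so the risk is at least $\lambda/12$.
Finally, $t^2/\log r=\Theta(r^2/\log^3r)=\Theta(d^2/\log^5d)$.
\end{proof}

\begin{proof}[Proof of part 2 of Theorem~\ref{thm:seeds}]
Some seed has probability at least $1/R$. Applying Theorem~\ref{thm:neg} to the
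corresponding deterministic learner gives risk $\Omega(\eta d^2/(R\log^5d))$
under the marginal above, since $\eta\leq1/d^2$.

For the other term we use the lower bound of \cite[Theorem~3.3 and
Appendix~B]{HKMMM}. It fixes one marginal on a shattered set of size $d$, and
shows that every learner, even one with private randomness, has adversarial risk
at least $\min\{\eta d/32,1/100\}$ for some labeling of that set. Revealing the
seed can only increase the risk. We use whichever of the two marginals gives the
larger bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:lin} (Impossibility of a Linear Rate)}
\label{app:lin}

\begin{theorem*}[Restatement of Theorem~\ref{thm:lin}]
There are a class of VC dimension at most two and a marginal such that for every
$K$ there are $\eta\in(0,1)$ and $n_0$ for which, when $n\geq n_0$, every
deterministic proper learner has adversarial risk at least $K\eta$ on some
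$D_h$.
\end{theorem*}

Let $G$ be a finite graph with an acyclic orientation, and let $\cP_j$ be the
set of its directed paths with $j$ vertices. Define a digraph $G_j$ on $\cP_j$
with one arc for each path in $\cP_{j+1}$, leading from its first $j$ vertices
to its last $j$ vertices. Directed walks in $G$ never repeat a vertex. Hence
each $G_j$ is acyclic, and $G_{j+1}$ is the line digraph of $G_j$.

\begin{lemma}[Monochromatic slides]\label{lem:slide}
For all positive integers $m$ and $b$ there is an acyclically oriented finite
graph $G$ of girth greater than $2m$ with the following property. For every
coloring of $\cP_m$ with $2m$ colors, $G_m$ has a monochromatic directed path
$P_0\to P_1\to\dots\to P_b$.
\end{lemma}

\begin{proof}
Given a proper coloring of $G_{j+1}$, color each vertex of $G_j$ by the set of
colors of its outgoing arcs. This is a proper coloring, since the color of an
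arc belongs to the set of its tail and not to the set of its head. So the
chromatic numbers satisfy $\chi(G_j)\leq2^{\chi(G_{j+1})}$, as in \cite{HE}. By
a theorem of \citet{Erdos}, there are finite graphs with girth greater than $2m$
and arbitrarily large chromatic number. Since $G_1=G$, we can therefore choose
$G$, with any acyclic orientation, so that $\chi(G_m)>2mb$.

Suppose that some coloring of $\cP_m$ has no monochromatic directed path with
$b+1$ vertices. Label each $P\in\cP_m$ by its color, together with the number of
vertices in a longest monochromatic directed path of $G_m$ that starts at $P$.
This number strictly decreases along every monochromatic arc. So the labels form
a proper coloring of $G_m$ with at most $2mb$ colors, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
\textbf{The class and the marginal.}
For each integer $b\geq1$, put $m=3b^2$ and take a graph $G$ from
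Lemma~\ref{lem:slide}. Adding isolated vertices if necessary, assume that $G$
has at least $16b$ vertices. Let $\cX_b$ consist of the vertices of $G$ and one
new point, the \emph{tag} of $P$, for each $P\in\cP_m$. Let $h_P$ be the
indicator of the vertices of $P$ together with its tag. The domain $\cX$ is the
disjoint union of the sets $\cX_b$, and $\cH$ consists of all the functions
$h_P$, over all $b$.

Within $\cX_b$, give each tag mass $\alpha_b$ and each vertex mass $\alpha_b/b$,
where $\alpha_b$ is chosen so that $\mu(\cX_b)=2^{-b}$. Then $\mu$ is a
probability measure, and $16\alpha_b\leq2^{-b}<1$.

\textbf{The VC dimension.}
Two paths in $\cP_m$ have at most $2m$ vertices in total, so by the girth
condition their union is a forest. Consequently,
\begin{equation}\label{eq:forest}
\text{if two such paths share two vertices, then they share the subpath between
them.}
\end{equation}
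Suppose that three points are shattered. Then some $h_P$ equals one on all
three. None of them is a tag, because only one hypothesis equals one on a given
tag. So they are three vertices of $P$. By \eqref{eq:forest}, every path that
contains the outer two also contains the middle one, a contradiction.

\textbf{The attack.}
Fix $b\geq32K$, and put $\alpha=\alpha_b$ and $\eta=16\alpha$. Let $n_0$ be the
sample size required by Lemma~\ref{lem:mode} with $\cX_0=\cX_b$. Fix a
deterministic proper learner and $n\geq n_0$, and let $A$ be the map of that
lemma. It suffices to find a target for which the set in Lemma~\ref{lem:mode}
has mass at least $b\alpha$. The risk is then at least
$b\alpha/2=b\eta/32\geq K\eta$.

If some $A(h_P)$ with $P\in\cP_m$ is zero on at least $b^2$ vertices of $P$,
then $h_P$ is such a target, since these vertices have mass at least $b\alpha$.
Otherwise, for each $P\in\cP_m$, the function $A(h_P)$ is the restriction of
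$h_{\widehat P}$ for a path $\widehat P\in\cP_m$ that shares more than $2b^2$
vertices with $P$. Define the \emph{offset} of $P$ as the position of a common
vertex in $P$ minus its position in $\widehat P$. By \eqref{eq:forest}, and
because both paths follow the orientation of $G$, the offset does not depend on
the choice of the common vertex. It takes fewer than $2m$ values. So
Lemma~\ref{lem:slide} gives paths $P_0,\dots,P_b$ with equal offsets that are
consecutive windows of a single directed path in $G$.

We claim that $\widehat P_0,\dots,\widehat P_b$ are distinct. Suppose that
$\widehat P_i=\widehat P_j$ for some $i<j$. Each of $P_i$ and $P_j$ contains
more than two thirds of the vertices of this path, so all three paths have a
common vertex. Its position in $P_i$ exceeds its position in $P_j$ by $j-i$.
Then the offsets of $P_i$ and $P_j$ differ, which proves the claim.

Take $h_{P_0}$ as the target. For each $i\leq b$, the functions $h_{P_0}$ and
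$h_{P_i}$ differ on at most $2b$ vertices and two tags, so
$\rho(h_{P_0},h_{P_i})\leq4\alpha=\eta/4$. At least $b$ of the paths
$\widehat P_i$ differ from $P_0$, and for each of them $A(h_{P_i})$ disagrees
with $h_{P_0}$ on the tag of $\widehat P_i$. These tags have total mass at least
$b\alpha$, as required.
\end{proof}

\end{document}
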